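\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tb}{T_{\mathrm b}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Directed Safe Coordination on the Viability Kernel under Prescribed Command Limits}
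\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies safe consensus over fixed rooted digraphs for agents with Admissibility-Preserving Input Realization (APIR) dynamics and prescribed command limits. Suppose that each scalar agent can follow both walls of a moving corridor, and can follow its midline with some reserve. We give a distributed feedback law, without preview, that yields uniform margins and exponential consensus on every compact subset of the product of the agents' viability kernels. No controller is safe outside this product. The coupling gain is arbitrary, and the agreement value has a closed form despite saturation. When the command limits are free, the regional compatibility test of Sinha, Gopikannan, and Kumar can be replaced by a bound on the wall speeds alone. For vector agents under bounded, time-varying, convex state--input constraints, we show that the set of states admitting consensus with uniform margins is either empty or the interior of the product of the kernels. This set is attained by a planned maneuver followed by the same feedback, using the future constraints and a common curve computed offline.
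\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afe} coordination is impossible if some agent cannot satisfy its own constraints even when it ignores the others. The states from which it can do so form its viability kernel \cite{Aubin}. Barrier Lyapunov functions \cite{Tee} and control barrier functions \cite{Ames} certify subsets of this kernel, and consensus theory \cite{RenBeard} describes agreement without constraints. A basic question is how much of the kernel must be given up when safety and agreement are required together.

Saturated single integrators reach consensus globally over rooted digraphs \cite{Li,Yi}. Second-order agents with velocity and input bounds are treated in \cite{Fu19,WZW,WZ}, but without position constraints. State constraints have been handled by barrier functions \cite{Fu23}, reference governors \cite{Ong,Shangguan}, and predictive control \cite{Han}. These designs certify the initial states that pass a barrier, governor, or finite-horizon feasibility test. To our knowledge, none of them identifies the largest possible set for a moving corridor.

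The closest work is that of Sinha, Gopikannan, and Kumar \cite{SGK}, which builds on the APIR model of Kumar, Kumar, and Sinha. Their Theorem~1 gives safe exponential consensus in a moving corridor over a rooted digraph, with an explicit agreement value. Its compatibility test, recalled in \eqref{eq:old}, restricts the gain, the in-degrees, and the initial state jointly. The test does not enforce a given command limit. Command limits and coupled polyhedral state--input constraints are both left open in \cite{SGK}.

We take the model and the barrier coordinate from \cite{SGK}, and we borrow several other ideas. Extremal inputs describe safe sets of monotone systems \cite{Hafner} and can serve as backup maneuvers \cite{Chen}. Our integral Lyapunov function comes from saturated consensus \cite{Yi,WZW}. Storing an unexecuted update for later use is familiar from anti-windup design \cite{Teel} and surplus-based averaging \cite{Cai}. Our second theorem is related to the result of Blanchini and Miani \cite{BM} that domains of attraction of constrained linear systems are also tracking domains.

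The paper makes four contributions: (i) when the agents can follow the corridor walls, and the midline with reserve, one distributed law achieves exponential consensus on the entire product of the viability kernels under prescribed command limits; (ii) this law allows arbitrary gains and retains a closed-form agreement value, at the cost of one local state and no additional communication; (iii) for bounded convex constraints in any dimension, consensus with uniform margins is possible either nowhere or on the whole interior of the product of the kernels, provided that future constraints are known; and (iv) for the setting of \cite{SGK}, with free command limits and a known future corridor, explicit inequalities are necessary and sufficient for consensus with uniform margins.

\section{Problem Formulation}
Consider $N\geq2$ agents on a fixed digraph with weights $a_{ij}\geq0$, where $a_{ij}>0$ if agent $i$ observes agent $j\neq i$. The Laplacian is given by $(\cL y)_i=\sum_ja_{ij}(y_i-y_j)$.
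\begin{assumption}\label{ass:graph}
Some node has a directed path to every other node.
\end{assumption}
Let $\cR$ be the set of such root nodes. Zero is a simple eigenvalue of $\cL$, and the smallest real part $\lambda_*$ of the other eigenvalues is positive. The vector $\pi$ with $\pi^\top\cL=0$ and $\pi^\top\one=1$ is positive on $\cR$ and zero elsewhere. We write $\B$ for the closed unit ball of the maximum norm, $\sat_\epsilon$ for projection onto $[-\epsilon,\epsilon]$, and $[a]_+=\max\{a,0\}$.

Each agent has the APIR dynamics
\begin{equation}\label{eq:plant}
\dot x_i=u_i,\quad
\dot u_i=f_i(u_i,v_i):=p_{1,i}[\sigma_i(u_i)v_i-p_{2,i}u_i],
\end{equation}
with $p_{1,i},p_{2,i}>0$. The input interval is $\cU_i=(\underline u_i,\overline u_i)\ni0$. For an even integer $\gamma_i\geq2$, the function $\sigma_i(u)$ equals $1-(u/\overline u_i)^{\gamma_i}$ if $u\geq0$ and $1-(u/\underline u_i)^{\gamma_i}$ if $u<0$. Unlike \cite{SGK}, we require
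\[
v_i(t)\in\cW_i=[\underline v_i,\overline v_i],\qquad \underline v_i<0<\overline v_i .
\]
The output must stay in $\Omega(t)=(\xi_\ell(t),\xi_u(t))$, which has the same regularity as in \cite{SGK}.
\begin{assumption}\label{ass:corridor}
The walls $\xi_\ell,\xi_u\in C^2$ and their first two derivatives are bounded. The width $h=\xi_u-\xi_\ell$ lies in $[\delta_\xi,\Delta_\xi]$ with $\delta_\xi>0$. Both wall velocities lie in $[-\nu^-,\nu^+]$ with $\nu^\pm\geq0$.
\end{assumption}
The velocity--acceleration pairs available to agent $i$ form
\[
\cA_i=\{(u,w):u\in\overline{\cU_i},\ f_i(u,\underline v_i)\leq w\leq f_i(u,\overline v_i)\}.
\]
For $(x_{i,0},u_{i,0})\in\Omega(0)\times\cU_i$, let $X_i^-(t)$ and $X_i^+(t)$ be the outputs under the constant commands $\underline v_i$ and $\overline v_i$.

\begin{lemma}\label{lem:apir}
The set $\cA_i$ is compact and convex. There are constants $u_i^-<0<u_i^+$ in $\cU_i$ such that every measurable command in $\cW_i$ gives $X_i^-\leq x_i\leq X_i^+$ and
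\begin{equation}\label{eq:input}
\min\{u_{i,0},u_i^-\}\leq u_i(t)\leq\max\{u_{i,0},u_i^+\}.
\end{equation}
Under Assumption~\ref{ass:corridor}, there is a time $\Tb$, independent of the agent and its initial state, such that $X_i^-(t)\leq\xi_\ell(t)$ and $X_i^+(t)\geq\xi_u(t)$ for $t\geq\Tb$.
\end{lemma}
\begin{proof}
Since $\sigma_i$ is concave, $f_i(\cdot,\overline v_i)$ is concave and $f_i(\cdot,\underline v_i)$ is convex. This proves the first claim. On $\overline{\cU_i}$, each of these functions changes sign exactly once, from positive to negative. Call the zeros $u_i^+\in(0,\overline u_i)$ and $u_i^-\in(\underline u_i,0)$, respectively. As $f_i$ is nondecreasing in $v$, scalar comparison gives \eqref{eq:input} and orders the inputs. Integration orders the outputs.

Under $\underline v_i$, the derivative $\dot u_i$ has a negative upper bound on $[u_i^-/2,\overline u_i]$. Hence $u_i\leq u_i^-/2$ after a uniform time, and $X_i^-\to-\infty$ uniformly. Likewise $X_i^+\to+\infty$ uniformly. The walls are bounded, so $\Tb$ exists.
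\end{proof}

Define the braking margin
\[
m_i=\min_{0\leq t\leq\Tb}\min\left\{\frac{\xi_u(t)-X_i^-(t)}{h(t)},\frac{X_i^+(t)-\xi_\ell(t)}{h(t)}\right\},
\]
which is continuous in $(x_{i,0},u_{i,0})$ and at most $1/2$. Set
\[
\cD_i=\{(x_{i,0},u_{i,0})\in\Omega(0)\times\cU_i:m_i>0\},\quad \cD=\textstyle\prod_i\cD_i,
\]
and $Z_i=\ln((1-m_i)/m_i)$ on $\cD_i$. By Lemma~\ref{lem:apir}, the relative position $\theta_i=(x_i-\xi_\ell)/h$ satisfies
\begin{equation}\label{eq:converse}
\min_{0\leq t\leq\Tb}\min\{\theta_i(t),1-\theta_i(t)\}\leq m_i
\end{equation}
under every command in $\cW_i$. Thus no controller is safe outside $\cD$, even if it is centralized and knows the future corridor.

Inside the corridor, let $z_i=\ln(\theta_i/(1-\theta_i))$, $s_i=\dot z_i$, and $q_i=\theta_i(1-\theta_i)$. We call $\xi^\theta=\xi_\ell+\theta h$ a level curve; its derivatives are always taken at fixed $\theta$. Differentiating $x_i=\xi_\ell+\theta_ih$ with $\dot\theta_i=q_is_i$ gives
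\begin{align}
u_i&=\dot\xi^{\theta_i}+q_ihs_i,\label{eq:u}\\
\dot u_i&=\ddot\xi^{\theta_i}+q_i[2\dot hs_i+h(1-2\theta_i)s_i^2+h\dot s_i].\label{eq:udot}
\end{align}
By \eqref{eq:u}, $s_i$ is a known function of $(x_i,u_i,t)$.

\begin{problem}\label{prob:main}
Find distributed commands $v_i\in\cW_i$ such that every solution starting in $\cD$ exists for all $t\geq0$, keeps $x_i\in\Omega(t)$ and $u_i\in\cU_i$, and satisfies $x_i-x_j\to0$.
\end{problem}

For comparison, \cite[Theorem~1]{SGK} uses gains $k,c_i>0$ and a compact initial set $\cK$. Put $c_{\min}=\min_ic_i$, $e_0=s(0)+k\cL z(0)$, and $M_\cK=\sup_\cK\|z(0)\|_\infty+\sup_\cK\|e_0\|_\infty/c_{\min}$. That theorem requires the two numbers
\begin{equation}\label{eq:old}
\nu^\pm+\frac{\Delta_\xi}{4}\Big(2k\cL_{ii}M_\cK+\sup_\cK[\pm e_{i,0}]_+\Big)
\end{equation}
to be smaller than $\overline u_i$ and $-\underline u_i$, respectively. It yields input margins, bounded commands, $\|z\|_\infty\leq M_\cK$, and convergence of each $z_i$, at every rate below $\min\{k\lambda_*,c_{\min}\}$, to
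\begin{equation}\label{eq:oldvalue}
\textstyle\sum_j\pi_j\big(z_j(0)+e_{j,0}/c_j\big).
\end{equation}

\section{Main Results}
We replace the test \eqref{eq:old} by a condition that involves neither the graph, the gains, nor the initial state. For each $i$, we ask for $\mu_i>0$ such that, at all times,
\begin{equation}\label{eq:wall}
\begin{gathered}
(\dot\xi_\ell,\ddot\xi_\ell)\in\cA_i,\qquad(\dot\xi_u,\ddot\xi_u)\in\cA_i,\\
(\dot\xi^{1/2},\ddot\xi^{1/2})+\mu_i\B\subseteq\cA_i .
\end{gathered}
\end{equation}
This is exactly what is needed for every level curve to be an agreement motion with actuator reserve.

\begin{proposition}[Wall condition]\label{prop:wall}
Condition \eqref{eq:wall} holds if and only if, for each $\theta\in(0,1)$, every agent can generate $x_i=\xi^\theta$ with $(u_i,v_i)$ confined to a compact subset of $\cU_i\times\intr\cW_i$. In that case,
\begin{equation}\label{eq:level}
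(\dot\xi^\theta,\ddot\xi^\theta)+2\theta(1-\theta)\mu_i\B\subseteq\cA_i .
\end{equation}
\end{proposition}
\begin{proof}
The map $(u,v)\mapsto(u,f_i(u,v))$ is a homeomorphism from $\cU_i\times\intr\cW_i$ onto $\intr\cA_i$. Each level curve is a convex combination of a wall and the midline, with weight $2\min\{\theta,1-\theta\}\geq2\theta(1-\theta)$ on the midline. Convexity of $\cA_i$ gives \eqref{eq:level}, and with it the forward implication. For the converse, take $\theta=1/2$, and then let $\theta$ tend to $0$ and to $1$, using that $\cA_i$ is closed.
\end{proof}

The reserve in \eqref{eq:level} carries the same factor $q_i$ as the corrections in \eqref{eq:u}--\eqref{eq:udot}. Slow motion in barrier coordinates is therefore realizable throughout the corridor. Fix any $k,c>0$, and let each agent choose $\epsilon_i>0$ with
\begin{equation}\label{eq:eps}
\epsilon_i\big[(4+6c+16\epsilon_i)\Delta_\xi+8(\nu^++\nu^-)\big]\leq\mu_i .
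\end{equation}
As is customary for second-order agents, we couple the look-ahead variables $y_i=z_i+s_i/c$. Define
\begin{equation}\label{eq:beta}
\beta=-k\cL y,\qquad\dot\eta_i=\beta_i,\qquad d_i=\eta_i-y_i .
\end{equation}
The local state $\eta_i$ integrates the motion requested by the network, and the deficit $d_i$ records what has not been executed. Fix $M\in(0,\infty]$, and let $\hat d_i$ be the projection of $d_i$ onto the interval from $-[M+y_i]_+$ to $[M-y_i]_+$. With $\delta_i(t)=\epsilon_i/\sqrt{1+ct}$, set
\begin{equation}\label{eq:psi}
r_i=\sat_{\delta_i(t)}(c\hat d_i),\qquad\psi_i=\sat_{\epsilon_i}(\beta_i)+r_i .
\end{equation}
The term $r_i$ repays the deficit. Its cap tends to zero, so it cannot keep the network saturated. The cap is not integrable, so any deficit can be repaid.

The nominal acceleration and command are
\begin{align*}
w_i^{\mathrm n}&=\ddot\xi^{\theta_i}+q_i[2\dot hs_i+h(1-2\theta_i)s_i^2+hc(\psi_i-s_i)],\\
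v_i^{\mathrm n}&=(w_i^{\mathrm n}/p_{1,i}+p_{2,i}u_i)/\sigma_i(u_i).
\end{align*}
The braking command $v_i^{\mathrm b}$ is $\underline v_i$ if $s_i>0$ and $\overline v_i$ otherwise. We apply
\begin{equation}\label{eq:law}
\begin{gathered}
v_i=(1-\chi_i)v_i^{\mathrm n}+\chi_iv_i^{\mathrm b},\\
\chi_i=\min\{1,[\,|s_i|/\epsilon_i-3]_+\}.
\end{gathered}
\end{equation}
The measurements are those used in \cite{SGK}: local and in-neighbor pairs $(x_j,u_j)$, and the present walls with two derivatives. The law never evaluates $m_i$. For $M=\infty$, its parameters are independent of the graph and the initial set.

Write $T_0=\Tb+1/c$ and $\bar\epsilon=\max_i\epsilon_i$.

\begin{theorem}[Consensus on the viability kernel]\label{thm:main}
Suppose that Assumptions~\ref{ass:graph} and \ref{ass:corridor}, \eqref{eq:wall}, and \eqref{eq:eps} hold. Let the initial state range over a compact set $\cK\subset\cD$, and let $\eta(0)$ range over a bounded set with $\sup|\pi^\top\eta(0)|<M$. Then \eqref{eq:plant}, \eqref{eq:beta}--\eqref{eq:law} has a unique solution on $[0,\infty)$. It satisfies $v_i\in\cW_i$, the input bound \eqref{eq:input}, and
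\begin{equation}\label{eq:zbound}
\|z(t)\|_\infty\leq\max\{M,\ \max_iZ_i+7\bar\epsilon T_0\}.
\end{equation}
For each $0<\rho<\min\{k\lambda_*,c\}$, there is a constant $K_\rho$, common to all these initial data, such that
\begin{equation}\label{eq:rate}
\|z(t)-z_\infty\one\|\leq K_\rho e^{-\rho t},\qquad z_\infty=\pi^\top\eta(0).
\end{equation}
In particular, the outputs keep a uniform distance from the walls and converge exponentially to the level curve with barrier coordinate $z_\infty$. The choice $M=\infty$ solves Problem~\ref{prob:main}, and $\cD_i$ is the viability kernel of agent $i$.
\end{theorem}

\begin{proof}
On the domain $x_i\in\Omega(t)$, $u_i\in\cU_i$, the closed-loop field is continuous in time and locally Lipschitz in the state, because $\chi_i=0$ near the jump of $v_i^{\mathrm b}$. Consider the unique maximal solution. Below, ``uniform'' refers to the initial data in the statement.

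\emph{Step 1: Command limits.}
We have $|\psi_i|\leq2\epsilon_i$. If $|s_i|\leq4\epsilon_i$, then $|\psi_i-s_i|\leq6\epsilon_i$. Since $|\dot h|\leq\nu^++\nu^-$, \eqref{eq:u} and \eqref{eq:eps} give
\begin{equation}\label{eq:near}
|u_i-\dot\xi^{\theta_i}|\leq q_i\mu_i,\qquad|w_i^{\mathrm n}-\ddot\xi^{\theta_i}|\leq q_i\mu_i .
\end{equation}
By \eqref{eq:level}, $(u_i,w_i^{\mathrm n})\in\cA_i$. Hence $v_i^{\mathrm n}\in\cW_i$, and $v_i\in\cW_i$ by convexity. If $|s_i|>4\epsilon_i$, then $v_i=v_i^{\mathrm b}\in\cW_i$. Lemma~\ref{lem:apir} now gives \eqref{eq:input}.

\emph{Step 2: Braking and completeness.}
By \eqref{eq:udot}, $\dot s_i$ is increasing in the command and equals $c(\psi_i-s_i)$ at $v_i^{\mathrm n}$. For $3\epsilon_i\leq s_i\leq4\epsilon_i$, Step~1 gives $v_i\leq v_i^{\mathrm n}$, so $\dot s_i\leq-c\epsilon_i$. The opposite band is symmetric. Thus the sets $|s_i|\leq4\epsilon_i$ and $|s_i|\leq3\epsilon_i$ are forward invariant, and a solution in the first enters the second within time $1/c$.

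Suppose $s_i(0)>4\epsilon_i$. As long as $s_i>4\epsilon_i$, we have $x_i=X_i^-$ and $\theta_i$ increases. This phase cannot last until $\Tb$, since $X_i^-(\Tb)\leq\xi_\ell(\Tb)$. Throughout it,
\[
m_i\leq\theta_i(0)\leq\theta_i(t)\leq1-m_i,
\]
that is, $|z_i|\leq Z_i$. The case $s_i(0)<-4\epsilon_i$ is symmetric, and $|z_i(0)|\leq Z_i$ always holds. In all cases,
\begin{equation}\label{eq:growth}
|z_i(t)|\leq Z_i+4\epsilon_it .
\end{equation}
The numbers $Z_i$ are bounded on $\cK$. By \eqref{eq:input}, \eqref{eq:u}, \eqref{eq:beta}, and \eqref{eq:growth}, the variables $z,s,y,\beta,\eta$ are uniformly bounded on bounded time intervals. On such intervals the state also stays away from the boundary of the domain. The solution is therefore complete. For $t\geq T_0$, all $\chi_i$ vanish and
\begin{equation}\label{eq:core}
\dot z=c(y-z),\qquad\dot y=\psi .
\end{equation}

\emph{Step 3: Corridor bound.}
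Assume $M<\infty$, and let $R$ be the right side of \eqref{eq:zbound}. By \eqref{eq:growth} and $|s_i(T_0)|\leq3\epsilon_i$, we have $\|z\|_\infty\leq R$ on $[0,T_0]$ and $\|y(T_0)\|_\infty\leq R$. If $y_i=\|y\|_\infty\geq M$, then $\beta_i\leq0$ and $r_i\leq0$. The signs are reversed if $-y_i=\|y\|_\infty\geq M$. Hence, after $T_0$, the upper Dini derivative of $\|y\|_\infty$ is nonpositive whenever $\|y\|_\infty\geq M$. So $\|y\|_\infty\leq R$, and \eqref{eq:core} gives \eqref{eq:zbound}.

\emph{Step 4: The network leaves saturation.}
Let $\Sigma$ be the closed cone of vectors $g$ with $\min_\cR g_i\leq0\leq\max_\cR g_i$. We claim that there are a positive diagonal matrix $Q$ and $\alpha>0$ such that
\begin{equation}\label{eq:coercive}
g^\top Q\cL g\geq\alpha\|g\|^2,\qquad g\in\Sigma .
\end{equation}
List the roots first. Then $\cL$ is block lower triangular, with diagonal blocks $\cL_\cR$ and $\cL_F$; the latter may be absent. Since $\pi^\top\cL=0$,
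\[
g_\cR^\top\diag(\pi_\cR)\cL_\cR g_\cR=\tfrac12\textstyle\sum_{i,j\in\cR}\pi_ia_{ij}(g_i-g_j)^2 .
\]
This form vanishes only when $g_\cR$ is constant, which on $\Sigma$ means $g_\cR=0$. By compactness and homogeneity, it is at least $\alpha_1\|g_\cR\|^2$ on $\Sigma$ for some $\alpha_1>0$.

The block $\cL_F$ is a nonsingular $M$-matrix. Every such matrix admits a positive diagonal $Q_F$ with $Q_F\cL_F+\cL_F^\top Q_F\succ0$ \cite[Ch.~6]{BP}. For $Q=\diag(\diag(\pi_\cR),\tau Q_F)$, the left side of \eqref{eq:coercive} is therefore at least
\[
\alpha_1\|g_\cR\|^2+\tau\alpha_2\|g_F\|^2-\tau\alpha_3\|g_\cR\|\|g_F\|,
\]
with $\alpha_2,\alpha_3>0$ independent of $\tau$. A small $\tau>0$ proves the claim.

Now put $g_i=\sat_{\epsilon_i}(\beta_i)$. Since $\pi^\top\beta=0$, we have $g\in\Sigma$. The function
\[
\Phi(\beta)=\sum_iQ_{ii}\int_0^{\beta_i}\sat_{\epsilon_i}(b)\,db
\]
is positive definite and radially unbounded. For $t\geq T_0$, we have $\dot\beta=-k\cL(g+r)$. Thus \eqref{eq:coercive} and Young's inequality give, for a constant $C$,
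\[
\dot\Phi=-kg^\top Q\cL(g+r)\leq-\frac{k\alpha}{2}\|g\|^2+\frac{C}{1+ct}.
\]
For any $b>0$, the norm $\|g\|$ has a positive lower bound on $\{\Phi\geq b\}$. After a time that does not depend on the initial data, $\dot\Phi$ is therefore below a negative constant on that set. At that time $\Phi$ is uniformly bounded by Step~2. Hence $\Phi\leq b$ from a uniform time onward. It follows that $\beta\to0$ uniformly. With $\bar y=\pi^\top y$, we also get $y-\bar y\one\to0$ uniformly, because $\ker\cL$ is spanned by $\one$.

\emph{Step 5: The deficits are repaid.}
By \eqref{eq:beta}, $\pi^\top\eta$ is constant at all times, including during braking. Thus
\begin{equation}\label{eq:invariant}
\bar y+\pi^\top d=z_\infty .
\end{equation}
Choose $\varrho>0$ with $\sup|z_\infty|+3\varrho<M$. By Step~4, there is a uniform $T_1\geq T_0$ after which $|\beta_i|\leq\epsilon_i$ and $|y_i-\bar y|\leq\varrho$ for all $i$. From then on $\dot d_i=-r_i$, and $r_i$ is zero or has the sign of $d_i$. Hence $|d_i|$ is nonincreasing, and $\int_{T_1}^\infty|r_i|\,dt\leq|d_i(T_1)|$ is uniformly bounded.

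Whenever $\|\hat d\|_\infty\geq\varrho$, we have $\sum_i|r_i|\geq\min\{c\varrho,\min_i\delta_i(t)\}$. This lower bound is not integrable. So there are a uniform $T_2$ and a time $t_*\in[T_1,T_2]$ with $\|\hat d(t_*)\|_\infty<\varrho$.

We show that $\|d(t_*)\|_\infty<\varrho$. By symmetry, assume $\bar y(t_*)\geq0$. Then $M+y_i\geq M-\varrho>\varrho$, so $\hat d_i>-\varrho$ forces $d_i>-\varrho$ for every $i$. By \eqref{eq:invariant}, $y_i<z_\infty+2\varrho$. Thus $M-y_i>\varrho$, and $\hat d_i<\varrho$ forces $d_i<\varrho$.

For all $t\geq t_*$ we now have $|d_i|<\varrho$, $|y_i-z_\infty|<2\varrho$, and $M-|y_i|>\varrho$. Hence $\hat d_i=d_i$ and $\dot d_i=-\sat_{\delta_i(t)}(cd_i)$. Since $\delta_i$ is not integrable, $c|d_i|\leq\delta_i$ holds at some time before a uniform $T_3$. The inequality then persists, because $e^{ct}\delta_i(t)$ is increasing.

\emph{Step 6: Rate and agreement value.}
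For $t\geq T_3$, the closed loop is the linear cascade
\[
\dot z=c(y-z),\qquad\dot y=-k\cL y+cd,\qquad\dot d=-cd .
\]
Its eigenvalues are $-c$ and those of $-k\cL$. The zero eigenvalue is simple, with eigenvector $(\one,\one,0)$ and conserved functional $\pi^\top(y+d)$. By \eqref{eq:invariant}, the vector $(z-z_\infty\one,y-z_\infty\one,d)$ lies in the stable subspace. It is uniformly bounded on $[0,T_3]$, which proves \eqref{eq:rate}.

In particular, $z$ is uniformly bounded even if $M=\infty$, and both wall distances are at least $\delta_\xi/(1+e^{\|z\|_\infty})$. The outputs converge because $\partial x_i/\partial z_i=hq_i\leq\Delta_\xi/4$. Finally, \eqref{eq:converse} shows that no state outside $\cD_i$ is viable.
\end{proof}

\begin{remark}
The bound \eqref{eq:zbound} is nearly optimal. By \eqref{eq:converse}, every safe trajectory converging to $z_\infty$ has $\sup_t\|z\|_\infty\geq\max\{|z_\infty|,\max_iZ_i\}$. For given initial data, \eqref{eq:zbound} approaches this value as $M\downarrow|z_\infty|$ and $\bar\epsilon\downarrow0$. We make no optimality claim for the transient. Small $\epsilon_i$, which \eqref{eq:eps} requires when $c$ is large, slow the approach to the linear regime.
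\end{remark}

When the command limits are free, as in \cite[Theorem~1]{SGK}, the entire second term of \eqref{eq:old} can be deleted.

\begin{corollary}\label{cor:free}
Let Assumptions~\ref{ass:graph} and \ref{ass:corridor} hold, with $\nu^+<\overline u_i$ and $\nu^-<-\underline u_i$ for all $i$. Take any compact $\cK\subset\prod_i(\Omega(0)\times\cU_i)$, any $k,c_i>0$, and any $\tau>0$. Then there are finite command limits and parameters for which Theorem~\ref{thm:main} applies on $\cK$ with $c=c_{\min}$, with agreement value \eqref{eq:oldvalue}, and with $\|z\|_\infty\leq M_\cK+\tau$.
\end{corollary}
\begin{proof}
For agent $i$, choose $[a,b]\subset\cU_i$ containing its initial inputs and a neighborhood of $[-\nu^-,\nu^+]$. Given $A>0$, sufficiently large command limits ensure $[a,b]\times[-A,A]\subset\cA_i$. This gives \eqref{eq:wall} for large $A$.

Under $\underline v_i$, we have $u_i\leq\max\{a,b-At\}$. While $\theta_i\in[0,1]$, also $\dot\theta_i=(u_i-\dot\xi^{\theta_i})/h\leq[u_i-a]_+/\delta_\xi$. Thus $\theta_i\leq\theta_i(0)+(b-a)^2/(2A\delta_\xi)$ at all times, once this bound is below one. A symmetric bound holds under $\overline v_i$. Hence $\cK\subset\cD$ for large $A$, and $Z_i\to|z_i(0)|$ uniformly on $\cK$ as $A\to\infty$.

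Fix limits with $Z_i\leq M_\cK+\tau/2$. Take $\eta_i(0)=z_i(0)+e_{i,0}/c_i$, $M=M_\cK+\tau$, and $\epsilon_i$ satisfying \eqref{eq:eps} and $7\bar\epsilon T_0\leq\tau/2$.
\end{proof}

Partial pinning extends to the same maximal domain. Let $\kappa_i\geq0$ be pinning gains and $z_{\mathrm c}$ a constant reference.

\begin{corollary}[Root pinning]
Suppose that Assumptions~\ref{ass:graph} and \ref{ass:corridor}, \eqref{eq:wall}, and \eqref{eq:eps} hold, and that $\kappa_i>0$ for some $i\in\cR$. In \eqref{eq:psi}, use $r_i=0$ and $\beta_i=-k(\cL y)_i-\kappa_i(y_i-z_{\mathrm c})$. Then every solution from $\cD$ is complete and satisfies $v_i\in\cW_i$, \eqref{eq:input}, and \eqref{eq:zbound} with $M=|z_{\mathrm c}|$. Moreover, $z_i\to z_{\mathrm c}$ exponentially.
\end{corollary}
\begin{proof}
Steps~1--3 apply unchanged. The matrix $P=k\cL+\diag(\kappa_i)$ is a nonsingular $M$-matrix \cite[proof of Corollary~1]{SGK}. Choose a positive diagonal $Q$ with $QP+P^\top Q\succ0$. After $T_0$, we have $\dot\Phi=-g^\top QPg$, so $\beta\to0$ as in Step~4. Eventually $\dot y=-P(y-z_{\mathrm c}\one)$ and $\dot z=c(y-z)$, which gives exponential convergence.
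\end{proof}

We now remove the wall condition and allow coupled constraints. Let $x_i,u_i\in\R^n$, with one copy of \eqref{eq:plant} on each axis. The sets $\cU_i$, $\cW_i$, and $\cA_i$ now denote products over the axes. Agent $i$ must satisfy $(x_i,u_i)\in\cC_i(t)$.

\begin{assumption}\label{ass:convex}
The sets $\cC_i(t)\subseteq\R^n\times\cU_i$ are convex and lie in a fixed bounded set.
\end{assumption}

This covers heterogeneous polyhedral state--input constraints, with no regularity in time. A curve $x$ with Lipschitz derivative \emph{has margin} $\mu\geq0$ for agent $i$ if
\[
(x,\dot x)+\mu\B\subseteq\cC_i(t),\qquad(\dot x,\ddot x)+\mu\B\subseteq\cA_i,
\]
the first for all $t$ and the second for almost all $t$. Curves with margin zero are the safe trajectories under measurable commands in $\cW_i$. A positive margin means uniform distance from the state, input, and command limits.

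Let $\cN_i$ be the viability kernel, that is, the set of initial states of curves with margin zero. Let $\cS$ be the set of joint initial states from which some curves with positive margins satisfy $x_i-x_j\to0$. This definition allows centralized control with full preview.

\begin{theorem}[Convex constraints]\label{thm:convex}
Under Assumption~\ref{ass:convex}, either $\cS=\varnothing$ or $\cS=\prod_i\intr\cN_i$.

Suppose also that $\cS\neq\varnothing$ and Assumption~\ref{ass:graph} holds. Then there are $\mu>0$ and smooth curves $\phi_i$, eventually equal to one curve $\phi$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\cK\subset\cS$ be compact, at distance $D$ from the complement of $\cS$. There is $T=O(1+[\ln(1/D)]_+)$ such that, from any state in $\cK$, agent $i$ can reach $(\phi(T)+o_i,\dot\phi(T))$ at time $T$ with positive margin, for any offset $\|o_i\|_\infty<\mu/2$. The maneuver depends only on $T$, $\phi_i$, fixed constants, and the agent's own data.
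\item[(b)] Apply \eqref{eq:law} on each axis from time $T$, with walls $\phi\mp\mu/2$, $\mu_i=\mu$, and $M=\infty$. The resulting trajectories have positive margins and reach consensus at every rate below $\min\{k\lambda_*,c\}$. The agreement value on each axis is $\pi^\top\eta(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Jx=(x,\dot x,\ddot x)$. There is $\Gamma>0$ with $\|Jx\|_\infty\leq\Gamma$ for all curves with margin zero. Adding a curve $p$ with $\|Jp\|_\infty\leq\mu'$ lowers a margin by at most $\mu'$.

\emph{Step 1: Necessity.}
Any small change of the initial state can be produced by adding a smooth, compactly supported $p$ with small $Jp$. Hence a curve with positive margin starts in $\intr\cN_i$, and $\cS\subseteq\prod_i\intr\cN_i$.

\emph{Step 2: A common curve.}
Suppose that curves $x_i$ have margin $4\mu>0$ and $x_i-x_1\to0$. Let $\omega$ be a smooth probability density with compact support in $(0,\mu/\Gamma)$, and set $\tilde x_i(t)=\int\omega(\tau)x_i(t+\tau)\,d\tau$.

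The set $\{p:p+4\mu\B\subseteq\cA_i\}$ is closed and convex, so it contains the average $(\dot{\tilde x}_i,\ddot{\tilde x}_i)$. Also, $(\tilde x_i,\dot{\tilde x}_i)$ is within $\mu$ of $(x_i,\dot x_i)$. Thus $\tilde x_i$ has margin $3\mu$. Moving the derivatives onto $\omega$ shows that $J(\tilde x_i-\tilde x_1)\to0$.

Let $H$ be smooth, zero on $(-\infty,-1]$, and one on $[0,\infty)$. Put
\[
\phi=\tilde x_1,\qquad\phi_i=\tilde x_i+H(t-t_1)(\phi-\tilde x_i).
\]
For large $t_1$, the curve $\phi_i$ has margin $2\mu$ for agent $i$ and equals $\phi$ on $[t_1,\infty)$.

\emph{Step 3: Entry from the interior of the kernel.}
Fix a smooth $\Lambda:\R\to(0,1]$ with $\Lambda(\tau)=e^\tau$ for $\tau\leq-1$ and $\Lambda(\tau)=1$ for $\tau\geq0$. There is $L>0$ with $|\Lambda'|,|\Lambda''|\leq L\Lambda$. Set $b=\min\{1,\mu/(12\Gamma L)\}$ and $\lambda(t)=\Lambda(b(t-T))$, where $T\geq\max\{t_1,1/b\}$.

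The curve $p=\phi_i+o_i$ has margin $\mu$. For any curve $g$ with margin zero, let $x=(1-\lambda)g+\lambda p$ and $e=p-g$. Then
\[
Jx=(1-\lambda)Jg+\lambda Jp+(0,\ \dot\lambda e,\ \ddot\lambda e+2\dot\lambda\dot e).
\]
By convexity of $\cC_i(t)$ and $\cA_i$, the sum of the first two terms has margin $\lambda(t)\mu$ at time $t$. The last term has norm at most $6\Gamma Lb\lambda(t)\leq\lambda(t)\mu/2$. Since $\inf_{t\geq0}\lambda(t)>0$, the curve $x$ has positive margin. It equals $\phi+o_i$ for $t\geq T$.

It remains to match the initial state. With $\lambda_0=e^{-bT}$, this requires
\begin{align*}
(1-\lambda_0)g(0)&=x_{i,0}-\lambda_0p(0),\\
(1-\lambda_0)\dot g(0)&=u_{i,0}-\lambda_0\dot p(0)-b\lambda_0(p(0)-g(0)).
\end{align*}
The solution $(g(0),\dot g(0))$ is within $C\lambda_0$ of $(x_{i,0},u_{i,0})$, where $C$ depends only on $\Gamma$. If $(x_{i,0},u_{i,0})$ has distance at least $D$ from the complement of $\intr\cN_i$ and $Ce^{-bT}<D$, this solution lies in $\cN_i$. A suitable $g$ then exists. Taking all $o_i=0$ proves $\prod_i\intr\cN_i\subseteq\cS$, and general offsets give (a).

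\emph{Step 4: Feedback.}
On $[T,\infty)$, the walls in (b) satisfy Assumption~\ref{ass:corridor} and \eqref{eq:wall}. On each axis, $\phi+o_i$ is a safe trajectory in this corridor, so \eqref{eq:converse} gives $m_i>0$. Theorem~\ref{thm:main} applies with initial time $T$.

Since $s_i(T)=0$, the nominal command is used at all later times. By \eqref{eq:near} and the corridor constraint, $\|J(x_i-\phi)\|_\infty\leq\mu/2$. As $\phi$ has margin $2\mu$ for every agent on $[T,\infty)$, the coupled constraints hold with margin $\mu$.
\end{proof}

For a scalar corridor with free command limits, solvability can be decided explicitly. The walls may now move faster than the agents.

\begin{corollary}[Exact solvability]\label{cor:exact}
Let Assumption~\ref{ass:corridor} hold, and fix an initial state in $\prod_i(\Omega(0)\times\cU_i)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some bounded commands achieve consensus while keeping a uniform distance from the walls.
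\item[(b)] Each agent separately has a bounded command that keeps it at a uniform distance from the walls.
\item[(c)] For every $i$,
\begin{gather*}
\sup_{0\leq\tau\leq t}[\xi_\ell(t)-\xi_u(\tau)-\overline u_i(t-\tau)]<0,\\
\inf_{0\leq\tau\leq t}[\xi_u(t)-\xi_\ell(\tau)-\underline u_i(t-\tau)]>0,\\
\sup_{t\geq0}[\xi_\ell(t)-\overline u_it]<x_{i,0}<\inf_{t\geq0}[\xi_u(t)-\underline u_it].
\end{gather*}
\end{enumerate}
When they hold, the initial state belongs to $\cS$ for $\cC_i(t)=\Omega(t)\times\cU_i$ and all sufficiently large command limits.
\end{corollary}
\begin{proof}
Clearly (a) implies (b). Integrating $\underline u_i<\dot x_i<\overline u_i$ shows that (b) implies (c).

Assume (c). For small $\epsilon>0$, its inequalities hold with slack $4\epsilon$ when $\underline u_i,\overline u_i$ are replaced by $a_i=\underline u_i+\epsilon<0$ and $b_i=\overline u_i-\epsilon>0$. Indeed, long time intervals cause no difficulty because the walls are bounded, and on the others the change is $O(\epsilon)$. Put $a=\max_ia_i$, $b=\min_ib_i$, and
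\[
g(t)=2\epsilon+\sup_{\tau\geq0}\big[\xi_\ell(\tau)+\min\{a(t-\tau),b(t-\tau)\}\big].
\]
The slopes of $g$ lie in $[a,b]$. Taking $\tau=t$ gives $g\geq\xi_\ell+2\epsilon$, and the first two inequalities give $g\leq\xi_u-2\epsilon$.

For small $\delta>0$, let $\hat x_i=x_{i,0}+u_{i,0}\delta/2$, and let $g_i(t)$ be the projection of $g(t)$ onto $[\hat x_i+a_it,\hat x_i+b_it]$. By the last line of (c), $g_i$ also stays $2\epsilon$ inside the corridor. Its slopes lie in $[a_i,b_i]$, and it eventually equals $g$. Extend it to $t<0$ by $\hat x_i+u_{i,0}t$, and set $x_i(t)=\delta^{-1}\int_{t-\delta}^tg_i(\tau)\,d\tau$.

Then $x_i(0)=x_{i,0}$, $\dot x_i(0)=u_{i,0}$, and $|x_i-g_i|\leq\epsilon$ for small $\delta$. The velocity stays in a compact subset of $\cU_i$ and the acceleration is bounded, so the required command is bounded. All $x_i$ eventually coincide. This proves (a) and the final claim.
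\end{proof}

\section{Examples}
The following examples are analytical; no simulations are reported.

First consider the strongly connected five-agent scenario of \cite{SGK}. There $p_{1,i}=1$, $p_{2,i}\leq0.6$, $\gamma_i=2$, and $\cU_i\supseteq(-0.94,0.94)$. The wall speeds are below $0.045$ and the wall accelerations below $0.006$. Following a level curve requires a command of size at most
\[
\frac{0.006+0.6\cdot0.045}{1-(0.045/0.94)^2}<0.034 .
\]
Thus \eqref{eq:wall} holds already for $\cW_i=[-0.04,0.04]$. For every $k$, Theorem~\ref{thm:main} covers all viable states, including all initial positions with $s(0)=0$. In contrast, take $k=1$ in \eqref{eq:old}. The data $\cL_{44}=1.4$, $\overline u_4=1.56$, $\Delta_\xi=3.68$, and $\nu^+\approx0.044$ force $M_\cK<0.59$. The certified positions then fill a fraction of $\Omega(0)^5$ below $\tanh^5(0.295)<0.002$.

Second, clipping the command of \cite{SGK} does not attain $\cD$ in general, whatever the gains. Take identical agents with $p_{1,i}=p_{2,i}=1$, $\gamma_i=2$, $\cU_i=(-1,1)$, $\cW_i=[-1,1]$, and $\Omega=(0,1/4)$. For $u\geq0$, the kernel is described by $x>0$ and
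\[
F(x,u):=x+\int_0^u\frac{w\,dw}{1+w-w^2}<\frac14 .
\]
The integral is at least $2/5$ at $u=1$. Hence the curve $F=1/4$ contains points with $x\downarrow0$ and $u$ bounded away from zero, along which $s\to\infty$. Start all agents at one such point. The law of \cite{SGK} initially requests $\dot s_i=-c_is_i$, that is, $\dot u_i=u[(1-2\theta)s-c_i]$. For small $x$ this is positive, and so is the clipped command $v$. Then
\[
\dot F=\frac{u(1-u^2)(1+v)}{1+u-u^2}>0 .
\]
By continuous dependence, nearby solutions starting in $\cD$ also enter $F>1/4$, from which they must hit the upper wall. Law \eqref{eq:law} is safe from all of these initial states.

Third, preview cannot be removed from Theorem~\ref{thm:convex}. Start the same agents at rest at the origin. Let two corridors equal $(-1,1)$ until time $\tau$. During $[\tau,\tau+0.1]$, translate them smoothly and monotonically by $1.5$ and $-1.5$, respectively, and then hold them fixed. For large $\tau$, the initial state belongs to $\cS$ in both cases, since the agents can move slowly to $0.75$ or $-0.75$ and wait. However, safety requires $x_i(\tau)>0.4$ in the first case and $x_i(\tau)<-0.4$ in the second. No controller using only past and present corridor data can meet both requirements.

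\section{Conclusions and Future Work}
Under the wall condition \eqref{eq:wall}, consensus over a fixed rooted digraph places no restriction on the initial state beyond individual viability. A distributed law attains this domain with prescribed command limits, arbitrary gains, and an explicit agreement value. Under bounded convex constraints, the domain is the interior of the product of the kernels as soon as one initial state admits consensus with uniform margins. That design needs preview and a common curve selected offline. We have not addressed the distributed computation of this curve, optimal transient times, or robustness to disturbances.

\begin{thebibliography}{99}
\bibitem{Aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{Tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, 2009.
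\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{RenBeard} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{Li} Y. Li, J. Xiang, and W. Wei, ``Consensus problems for linear time-invariant multi-agent systems with saturation constraints,'' \emph{IET Control Theory Appl.}, vol.~5, 2011.
\bibitem{Yi} X. Yi, T. Yang, J. Wu, and K. H. Johansson, ``Distributed event-triggered control for global consensus of multi-agent systems with input saturation,'' \emph{Automatica}, vol.~100, 2019.
\bibitem{Fu19} J. Fu, G. Wen, W. Yu, T. Huang, and X. Yu, ``Consensus of second-order multiagent systems with both velocity and input constraints,'' \emph{IEEE Trans. Ind. Electron.}, vol.~66, 2019.
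\bibitem{WZW} G. Wang, Z. Zuo, and C. Wang, ``Robust consensus control of second-order uncertain multiagent systems with velocity and input constraints (extended version),'' arXiv:2303.00505, 2023.
\bibitem{WZ} G. Wang and Z. Zuo, ``Consensus algorithms for double-integrator dynamics with different velocity and actuator saturation constraints,'' \emph{Automatica}, vol.~170, Art.~111860, 2024.
\bibitem{Fu23} J. Fu, G. Wen, and X. Yu, ``Safe consensus tracking with guaranteed full state and input constraints: A control barrier function-based approach,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Ong} C. J. Ong, D. W. Djamari, and B. Hou, ``A governor approach for consensus of heterogeneous systems with constraints under a switching network,'' \emph{Automatica}, vol.~122, 2020.
\bibitem{Shangguan} Z. Shangguan, W. Xiao, B. Yang, and X. Guan, ``Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems,'' arXiv:2607.02192, 2026.
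\bibitem{Han} S. Han, B. Hou, and C. J. Ong, ``Output consensus on periodic references for constrained multi-agent systems under a switching network,'' arXiv:2601.03767, 2026.
\bibitem{SGK} A. Sinha, L. Gopikannan, and S. R. Kumar, ``Networked admissibility-preserving control for directed safe coordination,'' arXiv:2609.09384, 2026.
\bibitem{Hafner} M. R. Hafner and D. Del Vecchio, ``Computational tools for the safety control of a class of piecewise continuous systems with imperfect information on a partial order,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.
\bibitem{Chen} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{Teel} A. R. Teel and N. Kapoor, ``The $\mathcal L_2$ anti-windup problem: Its definition and solution,'' in \emph{Proc. European Control Conf.}, 1997.
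\bibitem{Cai} K. Cai and H. Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{BM} F. Blanchini and S. Miani, ``Any domain of attraction for a linear constrained system is a tracking domain of attraction,'' \emph{SIAM J. Control Optim.}, vol.~38, 2000.
\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}
\end{document}
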